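# On Quantum Divergences and Statistical Informations With Matrix Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liese and Vajda represented every $f$-divergence of two probability measures as an average of De Groot's statistical informations over prior probabilities. The formula survives for the quantum relative entropy, but it does not give the usual quantum Rényi divergences. This paper extends the representation by replacing the two prior probabilities with two Hermitian matrices, which describe quantum side information. An average is understood as a limit of finite positive combinations. For $\alpha>1$ and $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$, the $\alpha$-$z$ Hellinger integral minus one is shown to equal the statistical information of a single infinite prior. This covers the sandwiched integrals of all orders $\alpha>1$. Every Petz $f$-divergence with operator convex $f$ is shown to be an average over $2\times2$ priors. Both results hold for all normal states on all von Neumann algebras. The $\alpha$-$z$ Hellinger divergences which are such averages are determined completely. For $0<\alpha<1$ only $z=1$ is possible. Consequently, one pair of states can be at least as informative as another for every matrix prior and still have a larger fidelity.**

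***Index Terms*—Bayes error, comparison of models, $f$-divergence, fidelity, Hellinger integral, sandwiched Rényi divergence, statistical information, von Neumann algebra.**

## I. Introduction

De Groot [7] measured the information in an observation by the resulting decrease of the Bayes error. For distributions $P,Q$ with prior probabilities $\pi,1-\pi$, this decrease is

$$\mathcal I_\pi(P,Q)=\|(\pi P-(1-\pi)Q)_+\|-(2\pi-1)_+ .\tag{1}$$

Liese and Vajda [21, Theorem 11], following Österreicher and Vajda [25], proved that each convex $f$ with $f(1)=0$ determines a measure $\Gamma_f$ for which

$$D_f(P,Q)=\int_{(0,1)}\mathcal I_\pi(P,Q)\,d\Gamma_f(\pi).\tag{2}$$

They deduced from (2) the data processing theorem and other basic properties of $f$-divergences.

Formula (1) also makes sense for quantum states $\rho,\sigma$. Frenkel [8] discovered, in an equivalent form, that (2) remains true for the quantum relative entropy. Other proofs are given in [9], [22], [32], and Correa da Silva *et al.* [6] reached arbitrary von Neumann algebras. For general $f$, Hirche and Tomamichel [14] adopted the integral in (2) as the definition of a new divergence, see also [13]. There is no freedom here, because commuting states already determine $\Gamma_f$. The resulting Rényi divergences are in general not additive, and they lead to the Petz and sandwiched divergences only after regularization over tensor powers [14]. Analogs of Frenkel's formula for the Belavkin–Staszewski entropy are examined in [9].

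We ask whether the established quantum divergences are themselves averages of statistical informations. They include the standard $f$-divergences of Petz [27], the maximal $f$-divergences (see [12]), and the family studied by Audenaert and Datta [1],

$$\mathcal H_{\alpha,z}(\rho,\sigma)=\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\Big)^z,\qquad D_{\alpha,z}=\frac{\mathcal H_{\alpha,z}-1}{\alpha(\alpha-1)},\tag{3}$$

where $\alpha\ne0,1$ and $z>0$. The Rényi divergence $(\alpha-1)^{-1}\ln\mathcal H_{\alpha,z}$ is that of Petz for $z=1$ and the sandwiched one [23], [31] for $z=\alpha$.

Our approach is to let the prior be noncommutative too. For Hermitian matrices $M,N$ we put

$$\mathcal I_{M,N}(\rho,\sigma)=\|(M\otimes\rho-N\otimes\sigma)_+\|-\operatorname{Tr}(M-N)_+ .\tag{4}$$

This is still the decrease of a binary Bayes error due to one copy of the observed system. Limits of finite positive combinations of such quantities, with priors independent of the states, are called *average statistical informations*. On commuting states the matrix priors give nothing beyond (2). The main result is that $D_{\alpha,z}$ is an average statistical information if and only if, with $\bar\alpha=\max\{\alpha,1-\alpha\}$,

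$$\Big[\bar\alpha>1\text{ and }\max\{\bar\alpha/2,\bar\alpha-1\}\le z\le\bar\alpha\Big]\quad\text{or}\quad\Big[0<\alpha<1\text{ and }z=1\Big].\tag{5}$$

For $\alpha>1$ this is the entire data processing region found by Zhang [33]. For $0<\alpha<1$ that region is $z\ge\bar\alpha$, of which (5) retains a single line.

Section II proves the operator identity on which the case $\alpha>1$ rests, and Section III introduces the divergences and matrix priors. Section IV represents $\mathcal H_{\alpha,z}$ for $\alpha>1$ in the region (5) by a single infinite prior. Section V treats operator convex $f$, for the standard divergences of arbitrary normal states and the maximal divergences of invertible density matrices. Section VI proves that (5) is necessary, and Section VII applies the results to the comparison of models.

## II. Positive Parts of Operators

Let $\mathcal R$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$, and let $\widetilde{\mathcal R}$ be the $*$-algebra of $\tau$-measurable operators [30]. Its operations are continuous for convergence in measure. Matrices over $\widetilde{\mathcal R}$ carry the trace $\operatorname{Tr}\otimes\tau$. For self-adjoint $X$ we denote the support projection by $s(X)$ and put

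$$\nu(X)=\tau(s(X_+)).$$

In a matrix algebra, $\nu(X)$ is the number of positive eigenvalues. The first lemma is a form of Sylvester's law of inertia.

*Lemma 1:* Let $X,X_k,Y\in\widetilde{\mathcal R}$ be self-adjoint and $C\in\widetilde{\mathcal R}$.

i) If $X\le C^*YC$ then $\nu(X)\le\nu(Y)$. Hence congruence by an invertible element preserves $\nu$.

ii) If $X_k\to X$ in measure then $\nu(X)\le\liminf\nu(X_k)$.

iii) If $C\ge0$ and $s(Y)\le s(C)$ then $\nu(CYC)=\nu(Y)$.

*Proof:* For i), put $e=s(X_+)$. Since $X_+=eXe\le eC^*Y_+Ce$, the right support of $Y_+^{1/2}Ce$ is $e$. Its left support is at most $s(Y_+)$, and the two supports have equal traces.

By i) and $X+Y\le X_++Y_+$, the function $\nu$ is subadditive. Thus for $\varepsilon>0$

$$\nu(X-\varepsilon)\le\nu(X_k)+\nu(X-X_k-\varepsilon).$$

The last term tends to zero. Letting $\varepsilon\downarrow0$ gives ii).

In iii) only the inequality $\ge$ remains. Let $e_k=\mathbf 1_{(1/k,\infty)}(C)$ and $C_k=C^{-1}e_k$, and let $e\le s(Y_+)$ be a projection of finite trace. Then $\tau(e(1-e_k)e)\to0$, so that $e_ke\to e$ in measure. Therefore

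$$eC_k(CYC)C_ke=ee_kYe_ke\longrightarrow eY_+e .$$

The limit has support $e$, so i) and ii) give $\nu(CYC)\ge\tau(e)$. Take the supremum over $e$. □

By iii), the map $Y\mapsto CYC$ is injective on $s(C)\widetilde{\mathcal R}s(C)$, and there $CYC\ge0$ implies $Y\ge0$.

Let $A,B$ be real positive semidefinite $n\times n$ matrices and $u,v\in\mathbb R^n$, $v\neq0$. Define

$$g(t)=u^T(1+tA)^{-1}u,\qquad h(t)=v^T(1+tB)^{-1}v,\qquad t\ge0,\tag{6}$$

$$M=\begin{pmatrix}-A&uv^T\\ vu^T&0\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\0&B\end{pmatrix}.\tag{7}$$

The next theorem applies the Birman–Schwinger principle (see [3]) to these matrices. Related resolvent formulas for scalar priors occur in [6], [22].

*Theorem 1:* For all $R,S\ge0$ in $\widetilde{\mathcal R}$,

$$\nu(vv^T\otimes R-B\otimes S-1)=\nu\big(R-h(S)^{-1}\big),\tag{8}$$

$$\nu(M\otimes R-N\otimes S-1)=\nu\big(R^2g(R)-h(S)^{-1}\big).\tag{9}$$

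*Proof:* Put $V=v\otimes1$ and $C=1+B\otimes S$. Diagonalization of $B$ shows that $G:=V^*C^{-1}V=h(S)$. Since $1/h$ is continuous on $[0,\infty)$, $G$ is invertible in $\widetilde{\mathcal R}$. The column $W=C^{-1/2}VG^{-1/2}$ satisfies $W^*W=1$, and

$$C^{-1/2}(VRV^*-C)C^{-1/2}=W(G^{1/2}RG^{1/2}-1)W^*-(1-WW^*).$$

The two terms on the right have orthogonal supports. Hence Lemma 1 gives

$$\nu(VRV^*-C)=\nu(G^{1/2}RG^{1/2}-1)=\nu(R-G^{-1}),$$

which is (8).

The upper left block of $M\otimes R-N\otimes S-1$ is $-(1+A\otimes R)$, which is negative and invertible. Block elimination makes the whole operator congruent to the direct sum of this block and its Schur complement

$$vv^T\otimes R^2g(R)-B\otimes S-1 .$$

Now (9) follows from (8) with $R^2g(R)$ in place of $R$. □

The functions (6) can be made to increase to powers of $t$. Quadratic representations of powers of this kind go back to Pusz and Woronowicz [28]. We write

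$$\kappa_\beta=\int_0^\infty\frac{x^{\beta-1}}{1+x}\,dx,\qquad0<\beta<1 .$$

*Lemma 2:* For each $\beta\in[0,1]$ there are a real sequence $u$ with nonzero first term and an infinite real symmetric matrix $A$ whose leading sections $u_{[n]},A_{[n]}$ satisfy $A_{[n]}\ge0$ and

$$u_{[n]}^T(1+tA_{[n]})^{-1}u_{[n]}\uparrow t^{-\beta},\qquad t>0.\tag{10}$$

*Proof:* The left side is the maximum of $2u_{[n]}^T\xi-\xi^T(1+tA_{[n]})\xi$ over $\xi\in\mathbb R^n$, so it is nondecreasing in $n$. For $\beta=0$ take $A=0$ and $u=(1,0,\dots)$. For $\beta=1$ let all entries of $u$ and $A$ be $1$, which gives $n/(1+nt)$.

For $0<\beta<1$ put $w(x)=(x^{\beta-1}/\kappa_\beta)^{1/2}$. Orthonormalize in $L^2(0,\infty)$ the indicators of the intervals with positive rational endpoints, omitting dependent ones. For the resulting functions $e_1,e_2,\dots$ set $u_i=\int e_iw\,dx$ and $A_{ij}=\int xe_ie_j\,dx$. Then $u_1>0$. The limit in (10) is the supremum, over $\xi$ in the span of the $e_i$, of

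$$\int\big(2w\xi-(1+tx)\xi^2\big)dx=\int\frac{w^2\,dx}{1+tx}-\int\Big(\xi-\frac w{1+tx}\Big)^2(1+tx)\,dx .$$

The first integral on the right is $t^{-\beta}$. The second has infimum zero, because the span is dense in $L^2((1+tx)dx)$. □

## III. Divergences and Matrix Priors

Let $\rho,\sigma$ be normal states on a von Neumann algebra $\mathcal A$. Probability measures correspond to commutative $\mathcal A$. A pair of invertible density matrices of the same finite order is called *regular*. For a Hermitian normal functional $\chi$ we have $\|\chi_+\|=\sup_{0\le T\le1}\chi(T)$.

We use the following facts about Haagerup's $L^p$-spaces [10], [30]. There are $(\mathcal R,\tau)$ as in Section II and automorphisms $\theta_t$, $t\in\mathbb R$, with $\tau\circ\theta_t=e^{-t}\tau$, such that

$$L^z=\{X\in\widetilde{\mathcal R}:\theta_t(X)=e^{-t/z}X\text{ for all }t\},\qquad\|X\|_z^z=\nu(|X|-1).$$

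Normal functionals correspond to their densities in $L^1$, with order and norm preserved. For matrices over $\mathcal A$, the construction gives matrices over $\mathcal R$. Thus, if $R,S$ are the densities of $\rho,\sigma$, then for all Hermitian matrices $M,N$

$$\|(M\otimes\rho-N\otimes\sigma)_+\|=\nu(M\otimes R-N\otimes S-1).\tag{11}$$

For density matrices all this is elementary. Then $\mathcal R$ consists of matrix functions of $y>0$, the trace is $\int\operatorname{Tr}(\cdot)\,dy$, and $R=\rho/y$, $S=\sigma/y$.

*Definition 1* ([11], [18]): Let $\alpha>1$, $p=\alpha/z$, and $r=(\alpha-1)/z$. We put $\mathcal H_{\alpha,z}(\rho,\sigma)=\|X\|_z^z$ if

$$R^p=S^{r/2}XS^{r/2}\quad\text{for some }X\in s(S)L^zs(S),\tag{12}$$

and $\mathcal H_{\alpha,z}(\rho,\sigma)=\infty$ otherwise. For $\alpha<0$ we put $\mathcal H_{\alpha,z}(\rho,\sigma)=\mathcal H_{1-\alpha,z}(\sigma,\rho)$.

On regular pairs this agrees with (3).

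*Definition 2* ([10], [27]): Let $\mu$ be the spectral distribution of the relative modular operator $\Delta_{\rho,\sigma}$ in the vector representing $\sigma$. It is a probability measure on $[0,\infty)$ with mean at most $1$. For convex $f$ with $f(1)=0$, the standard $f$-divergence is

$$D_f(\rho,\sigma)=\int f\,d\mu+f^*(0)\Big(1-\int t\,d\mu(t)\Big),\tag{13}$$

where $f(0)=f(0+)$, $f^*(0)=\lim_{t\to\infty}f(t)/t$, and $0\cdot\infty=0$.

For a regular pair with spectral decompositions $\rho=\sum p_iE_i$ and $\sigma=\sum q_jF_j$, this is $\sum q_jf(p_i/q_j)\operatorname{Tr}E_iF_j$. Adding a multiple of $t-1$ to $f$ does not change (13). For $0<\alpha<1$, the divergence $D_{\alpha,1}$ is $D_f$ with $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$.

*Definition 3:* A *matrix prior* is a pair $M,N$ of Hermitian matrices of the same finite order, and (4) is its *statistical information*. The prior is *positive* if $M,N\ge0$.

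To interpret (4), let $B_\pi$ denote the minimal error probability in discriminating two states with prior probabilities $\pi,1-\pi$. If $M=\pi\omega_0$ and $N=(1-\pi)\omega_1$ for density matrices $\omega_0,\omega_1$, then

$$\mathcal I_{M,N}(\rho,\sigma)=B_\pi(\omega_0,\omega_1)-B_\pi(\omega_0\otimes\rho,\omega_1\otimes\sigma).\tag{14}$$

This is De Groot's information for a statistician who already holds an auxiliary system.

A general prior with $\operatorname{Tr}|M|+\operatorname{Tr}|N|=1$ describes the test of $M_+\otimes\rho+N_-\otimes\sigma$ against $M_-\otimes\rho+N_+\otimes\sigma$, the total masses being the prior probabilities. Again (4) is the Bayes error based on the auxiliary system minus the Bayes error based on both systems.

The supremum formula for $\|\chi_+\|$ shows that $\mathcal I_{M,N}$ is jointly convex. It also shows that $\mathcal I_{M,N}$ does not increase under channels, that is, under composition of the states with a normal unital completely positive map. In particular, $\mathcal I_{M,N}\ge0$. The information is positively homogeneous in the prior and additive over direct sums of priors, so the functions $\mathcal I_{M,N}$ form a convex cone. Direct substitution and the equality $\|\chi_+\|-\|(-\chi)_+\|=\chi(1)$ give, for $a,b\in[0,1]$,

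$$\begin{aligned}\mathcal I_{M,N}\big(a\rho+(1-a)\sigma,\,b\rho+(1-b)\sigma\big)&=\mathcal I_{aM-bN,\,(1-b)N-(1-a)M}(\rho,\sigma),\\ \mathcal I_{M,N}(\sigma,\rho)&=\mathcal I_{N,M}(\rho,\sigma).\end{aligned}\tag{15}$$

*Definition 4:* A real function $D$ of regular pairs is an *average statistical information* if there is one sequence of matrix priors such that $\mathcal I_{M_k,N_k}(\rho,\sigma)\to D(\rho,\sigma)$ for all regular pairs of all orders. The class of these functions is denoted by $\mathcal J$.

*Remark 1:* Positive diagonal priors give the integrals (2) with finitely supported measures. For a regular pair, $\mathcal I_\pi$ is continuous in $\pi$ and vanishes near $0$ and $1$. Riemann sums therefore place the right side of (2) in $\mathcal J$ for every convex $f$. Conversely, on commuting pairs $\mathcal I_{M,N}$ is the classical $f$-divergence for the convex function $f(t)=\operatorname{Tr}(tM-N)_+-\operatorname{Tr}(M-N)_+$, so it has the form (2).

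*Lemma 3:* $\mathcal J$ is a convex cone, closed in the topology of pointwise convergence. Its members are jointly convex.

*Proof:* Let $D$ belong to the closure of the cone $\{\mathcal I_{M,N}\}$. The regular pairs of a given order form a relatively open convex set, on which $D$ is convex and hence continuous. Choose a sequence of informations converging to $D$ on a countable set which is dense in every order. Convex functions with finite limits on a dense subset of a relatively open convex set converge everywhere on it to a finite convex function [29, Theorem 10.8]. By continuity this function is $D$. Thus the closure equals $\mathcal J$. □

## IV. Hellinger Integrals and Statistical Information

The measure in (2) is often infinite, and likewise we admit infinite Hermitian matrices $M,N$. Passing to a principal submatrix cannot increase $\|(M\otimes\rho-N\otimes\sigma)_+\|$. For an infinite prior we therefore define this quantity, and $\operatorname{Tr}(M-N)_+$, as suprema over finite principal submatrices.

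*Theorem 2:* Let $\alpha>1$ and $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$. There are infinite real symmetric matrices $M,N$, depending only on $\alpha$ and $z$, such that

$$\mathcal H_{\alpha,z}(\rho,\sigma)=\|(M\otimes\rho-N\otimes\sigma)_+\|=1+\mathcal I_{M,N}(\rho,\sigma)\tag{16}$$

for all normal states on all von Neumann algebras, the value $\infty$ included. If $z=\alpha$, the prior can be chosen positive, with $M$ of rank one.

*Proof:* The assumptions mean that $1\le p\le2$ and $0<r\le1$. Note that $p-r=1/z$. Lemma 2 provides $(u,A)$ for $\beta=2-p$ and $(v,B)$ for $\beta=r$. Define $M,N$ by (7). Let $g_n,h_n,M_n,N_n$ be given by (6) and (7) for the $n$th sections of $u,A,v,B$. Then

$$t^2g_n(t)\uparrow t^p,\qquad1/h_n(t)\downarrow t^r,\qquad t\ge0 .$$

At $t=0$ the second relation holds because $1/h_n$ is nondecreasing in $t$. By Dini's theorem, both convergences are uniform on bounded intervals. Hence $R^2g_n(R)-h_n(S)^{-1}$ increases and converges in measure to $R^p-S^r$. From (11), (9), and Lemma 1 we obtain

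$$\|(M_n\otimes\rho-N_n\otimes\sigma)_+\|\uparrow\nu(R^p-S^r).\tag{17}$$

If $z=\alpha$ then $p=1$, and (8) gives (17) for the positive prior $M=vv^T$, $N=B$.

It remains to prove that

$$\nu(R^p-S^r)=\mathcal H_{\alpha,z}(\rho,\sigma).\tag{18}$$

Put $a=R^{p/2}$ and $b=S^{r/2}$. If (12) holds, then $X\ge0$ and $a^2-b^2=b(X-s(b))b$. By Lemma 1 iii),

$$\nu(a^2-b^2)=\nu(X-s(b))=\nu(X-1)=\|X\|_z^z .$$

Thus it suffices to show that $m:=\nu(a^2-b^2)<\infty$ implies (12). Applying $\theta_t$ with $\lambda=e^{t/z}$, we get

$$\nu(a^2-\lambda b^2)=\lambda^{-z}m,\qquad\lambda>0 .$$

Let $C=(a^2+b^2)^{1/2}$. Since $a^2,b^2\le C^2$, the usual factorization of measurable operators [10] gives contractions $w_i=w_is(C)\in\mathcal R$ with $a=w_1C$ and $b=w_2C$. The injectivity noted after Lemma 1 gives $w_1^*w_1+w_2^*w_2=s(C)$. Therefore, with $K=w_2^*w_2$,

$$a^2-\lambda b^2=C\big(s(C)-(1+\lambda)K\big)C .$$

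By Lemma 1 iii), the spectral projection of $K$ in $s(C)\mathcal Rs(C)$ for the interval $[0,(1+\lambda)^{-1})$ has trace $\lambda^{-z}m$. This tends to zero as $\lambda\to\infty$, so $K$ has an inverse in $s(C)\widetilde{\mathcal R}s(C)$.

The operator $T=w_1K^{-1}w_2^*$ satisfies $Tb=a$. Hence $X=s(b)T^*Ts(b)$ solves $bXb=a^2$. The operator $e^{t/z}\theta_t(X)$ solves the same equation in $s(b)\widetilde{\mathcal R}s(b)$, so it equals $X$. Thus $X\in L^z$, and (18) is proved.

This gives the first equality in (16). For $\mathcal A=\mathbb C$ it says that $\operatorname{Tr}(M-N)_+=1$, which gives the second. □

*Remark 2:* For regular pairs, (18) is immediate. If $\lambda_j$ are the eigenvalues of $\sigma^{-r/2}\rho^p\sigma^{-r/2}$, then $(\rho/y)^p-(\sigma/y)^r$ has as many positive eigenvalues as there are $j$ with $\lambda_j^z>y$. Integration over $y$ gives $\sum\lambda_j^z$.

Formula (16) expresses a weighted noncommutative $L^z$-quantity through an $L^1$-norm. In this respect it is related to the embeddings into preduals of Junge and Parcet [17], which preserve matrix norms up to constants.

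*Example 1:* For $z=1$, $1<\alpha<2$, and regular pairs, Theorem 1 also gives an ordinary integral over the priors

$$M_t=\begin{pmatrix}-1&t\\t&0\end{pmatrix},\qquad N_x=\begin{pmatrix}0&0\\0&x\end{pmatrix},\qquad t,x>0 .$$

Apply (9) to the matrices $\rho/y$ and $\sigma/y$. It shows that $M_t\otimes\rho-N_x\otimes\sigma$ has as many eigenvalues above $y$ as $\rho^2(y+\rho)^{-1}(y+x\sigma)^{-1}$ has above $t^{-2}$. Integrating this number against $2t^{-3}dt$ gives the trace of the latter matrix. Integration against $x^{\alpha-2}dx$ and then $dy$ gives $\kappa_{\alpha-1}^2\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$. Subtracting the case $\rho=\sigma=1$, we get

$$\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}-1=\frac2{\kappa_{\alpha-1}^2}\int_0^\infty\!\!\int_0^\infty\mathcal I_{M_t,N_x}(\rho,\sigma)\,\frac{x^{\alpha-2}}{t^3}\,dt\,dx .$$

## V. Standard Divergences and Statistical Information

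For $\pi,c\in(0,1)$, choose unit vectors $u,v\in\mathbb R^2$ with $u^Tv=c$. Let $\mathcal I_\pi^{(c)}$ be the information (14) for $\omega_0=uu^T$ and $\omega_1=vv^T$. The value $c=1$ would give (1). We use the opposite extreme $c\downarrow0$, which leads to the functions

$$f_\pi(t)=\frac{(t-1)^2}{\pi t+1-\pi},\qquad0\le\pi\le1 .$$

*Lemma 4:* For all normal states and all $\pi,c\in(0,1)$,

$$\left|\frac{\mathcal I_\pi^{(c)}(\rho,\sigma)}{c^2\pi^2(1-\pi)^2}-D_{f_\pi}(\rho,\sigma)\right|\le\frac{c^2}{(1-c^2)\,\pi(1-\pi)}.\tag{19}$$

*Proof:* Kosaki's variational formula [19] (see also [10]) states that

$$m:=\inf_{x\in\mathcal A}\Big\{\pi\rho\big((1-x)(1-x)^*\big)+(1-\pi)\sigma(x^*x)\Big\}=\int\frac{\pi(1-\pi)\,t}{\pi t+1-\pi}\,d\mu(t).$$

Since $\pi(1-\pi)f_\pi(t)=(1-\pi)(t-1)+1-t/(\pi t+1-\pi)$, it follows that

$$m=\pi(1-\pi)-\pi^2(1-\pi)^2D_{f_\pi}(\rho,\sigma)\le\pi(1-\pi).\tag{20}$$

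Regard $u,v$ as columns over $\mathcal A$. The Bayes error $B=B_\pi(\omega_0\otimes\rho,\omega_1\otimes\sigma)$ is the infimum of

$$\pi\rho(u^*(1-T)u)+(1-\pi)\sigma(v^*Tv)$$

over $2\times2$ matrices $0\le T\le1$ with entries in $\mathcal A$. We claim that

$$c^2m\le B\le\frac{c^2}{1-c^2}\,m.\tag{21}$$

Given $T$, put $x=c^{-1}u^*Tv$, so that $c(1-x)=u^*(1-T)v$. The inequalities $T\ge Tuu^*T$ and $1-T\ge(1-T)vv^*(1-T)$ give

$$v^*Tv\ge c^2x^*x,\qquad u^*(1-T)u\ge c^2(1-x)(1-x)^*.$$

This proves the lower bound.

Conversely, given $x$, put $L=v-cux$. Then $L^*L=1-c^2+c^2(1-x)^*(1-x)\ge1-c^2$, and $T=1-L(L^*L)^{-1}L^*$ is a projection. From $Tv=cTux$ and $u^*L=c(1-x)$ we get

$$v^*Tv\le c^2x^*x,\qquad u^*(1-T)u\le\frac{c^2}{1-c^2}(1-x)(1-x)^*.$$

This proves the upper bound.

By (20) and (21), the difference $c^{-2}B-m$ lies between $0$ and $c^2\pi(1-\pi)/(1-c^2)$. The same is true for $\mathcal A=\mathbb C$, where $m=\pi(1-\pi)$. Subtracting the two cases and using (14) and (20), we obtain (19). □

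The lower bound in (21) is of the type introduced by Nussbaum and Szkoła [24], see also [15]. Cheng and Liu [5] bounded the Bayes error from above by a harmonic mean of this kind, up to a constant factor. What matters here is that the ratio of the two bounds in (21) tends to one.

Every operator convex $f$ on $(0,\infty)$ with $f(1)=0$ has the form

$$f(t)=f'(1)(t-1)+\int_{[0,1]}f_\pi(t)\,d\Lambda(\pi)\tag{22}$$

with a finite positive measure $\Lambda$. This is the representation of Lesniewski and Ruskai [20] (see also [12]) after a change of variable. For $k\ge2$, divide $[0,1]$ into consecutive intervals $J_1,\dots,J_k$ of length $1/k$, and put

$$\pi_j=\frac j{k+1},\qquad\Gamma_{f,k}=\sum_{j=1}^k\frac{k^2\Lambda(J_j)}{\pi_j^2(1-\pi_j)^2}\,\delta_{\pi_j}.$$

*Theorem 3:* If $f$ is operator convex on $(0,\infty)$ and $f(1)=0$, then

$$D_f(\rho,\sigma)=\lim_{k\to\infty}\int_{(0,1)}\mathcal I_\pi^{(1/k)}(\rho,\sigma)\,d\Gamma_{f,k}(\pi)\tag{23}$$

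for all normal states on all von Neumann algebras, the value $\infty$ included.

*Proof:* We may assume $f'(1)=0$. Put $\varphi_k=\sum_j\Lambda(J_j)f_{\pi_j}$. By (19), the integral in (23) differs from $D_{\varphi_k}(\rho,\sigma)$ by at most $\Lambda([0,1])(k+1)/(k(k-1))$. So it suffices to prove that $D_{\varphi_k}\to D_f$.

For $\pi\in J_j$ we have $\pi\le(1+1/k)\pi_j$ and $1-\pi\le(1+1/k)(1-\pi_j)$. Hence $\varphi_k\le(1+1/k)f$, and $\limsup D_{\varphi_k}\le D_f$.

Further, $\varphi_k\to f$ on $(0,\infty)$, because $f_\pi(t)$ is continuous in $\pi\in[0,1]$. Each $\varphi_k$ is convex, nonnegative, and zero at $1$. Therefore $\varphi_k(0)\ge\varphi_k(t)$ for $t<1$, and $\varphi_k^*(0)\ge\varphi_k(t)/(t-1)$ for $t>1$. It follows that $\liminf\varphi_k(0)\ge f(0)$ and $\liminf\varphi_k^*(0)\ge f^*(0)$. Fatou's lemma in (13) now gives $\liminf D_{\varphi_k}\ge D_f$. □

*Corollary 1:* For $f$ as in Theorem 3, the maximal $f$-divergence of regular pairs,

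$$\widehat D_f(\rho,\sigma)=\operatorname{Tr}\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2}),$$

belongs to $\mathcal J$. This includes the Belavkin–Staszewski entropy, given by $f(t)=t\ln t$.

*Proof:* For $0<\pi<1$ and $W=\pi\rho+(1-\pi)\sigma$ we have $\rho-W=(1-\pi)(\rho-\sigma)$. Hence

$$\widehat D_{f_\pi}(\rho,\sigma)=\operatorname{Tr}(\rho-\sigma)W^{-1}(\rho-\sigma)=(1-\pi)^{-2}D_{f_0}(\rho,W).$$

This function belongs to $\mathcal J$ by Theorem 3 and (15). Since $\widehat D_{\varphi_k}\to\widehat D_f$ on regular pairs, Lemma 3 completes the proof. □

## VI. Range of the Representation

Membership in $\mathcal J$ imposes more than convexity and data processing. The additional restriction is visible on two pure states, once their overlap is allowed to be complex.

Let $\mathcal P$ be the class of functions $F:(-1,1)\to[0,\infty)$ which extend holomorphically to the strip $|\operatorname{Re}c|<1$ and satisfy there

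$$\operatorname{Re}F(c)\ge F(\operatorname{Re}c).\tag{24}$$

For $-1<c<1$, let $\psi$ and $\phi_c$ be the projections onto the vectors $(1,0)$ and $(c,\sqrt{1-c^2})$.

*Theorem 4:* If $D\in\mathcal J$ extends continuously to all pairs of $2\times2$ density matrices, then $c\mapsto D(\psi,\phi_c)$ belongs to $\mathcal P$.

*Proof:* We first check that $\mathcal P$ is closed under finite pointwise limits on $(-1,1)$. Let $F_k\in\mathcal P$ converge there. By (24), the functions $1/(1+F_k)$ are holomorphic, zero-free, and bounded by $1$ on the strip. By the theorems of Vitali and Hurwitz, they converge locally uniformly to a zero-free function. Thus the $F_k$ converge locally uniformly on the strip, and (24) passes to the limit.

Next let $D=\mathcal I_{M,N}$. By the closedness just proved, we may assume that $H=M\oplus(-N)$ is invertible. Define the block matrix

$$G(c)=\begin{pmatrix}1&c\\c&1\end{pmatrix}.$$

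For real $c$ we have $M\otimes\psi-N\otimes\phi_c=WHW^*$ with a square matrix $W$ satisfying $W^*W=G(c)$. This operator therefore has the same eigenvalues as $HG(c)$. For complex $c$ in the strip, let $\Sigma(c)$ be the sum of the eigenvalues of $HG(c)$ with positive real part. It suffices to show that $\Sigma$ is holomorphic and satisfies (24).

Fix $c$ and put

$$G_0=G(\operatorname{Re}c)>0,\qquad H_0=G_0^{1/2}HG_0^{1/2},\qquad T=G_0^{1/2}HG(c)G_0^{-1/2}.$$

Since $G(c)+G(c)^*=2G_0$, we have the Lyapunov equation

$$H_0^{-1}T+T^*H_0^{-1}=2.\tag{25}$$

As in the classical inertia theorem [26], evaluating (25) on an eigenvector shows that $T$ has no eigenvalue on the imaginary axis. Hence the number $l$ of eigenvalues of $HG(c)$ in the right half-plane is constant on the strip, and their sum $\Sigma(c)$ is holomorphic. Taking $c=0$ shows that $l$ is the number of positive eigenvalues of $H$, and so of $H_0$. The case $l=0$ is trivial.

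For $l\ge1$, let $V$ be an isometry from $\mathbb C^l$ onto the spectral subspace of $T$ for the right half-plane. Write $TV=VT_1$ and $K=V^*H_0^{-1}V$. By (25), $KT_1+T_1^*K=2$. Therefore

$$K=2\int_0^\infty e^{-tT_1^*}e^{-tT_1}\,dt>0,\qquad\operatorname{Re}\Sigma(c)=\operatorname{Re}\operatorname{Tr}T_1=\operatorname{Tr}K^{-1}.$$

By Cauchy interlacing [2], the $j$th largest eigenvalue of $K$ is at most the $j$th largest eigenvalue of $H_0^{-1}$. For $j\le l$, the latter are the reciprocals of the positive eigenvalues of $H_0$. Hence

$$\operatorname{Tr}K^{-1}\ge\operatorname{Tr}(H_0)_+=\Sigma(\operatorname{Re}c),$$

as required.

Finally, let $D\in\mathcal J$ be as in the theorem and $0<\varepsilon<1/2$. The pair

$$\big((1-\varepsilon)\psi+\varepsilon\phi_c,\ \varepsilon\psi+(1-\varepsilon)\phi_c\big)$$

is regular. By (15) and the preceding part, each statistical information of this pair belongs to $\mathcal P$ as a function of $c$. By closedness, so does the value of $D$ on this pair. Let $\varepsilon\downarrow0$. □

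We can now prove the main result.

*Theorem 5:* Let $\alpha\in\mathbb R\setminus\{0,1\}$ and $z>0$. Then $D_{\alpha,z}\in\mathcal J$ if and only if (5) holds. Under (5), there is one sequence of matrix priors whose informations converge to $D_{\alpha,z}$ for all normal states on all von Neumann algebras.

*Proof:* Since $D_{\alpha,z}(\rho,\sigma)=D_{1-\alpha,z}(\sigma,\rho)$, relation (15) reduces the problem to $\alpha>0$. Suppose that (5) holds. For $\alpha>1$, use the priors $M_n,N_n$ of (17) divided by $\alpha(\alpha-1)$. For $\alpha<1$, use Theorem 3 and the operator concavity of $t^\alpha$.

Conversely, let $D_{\alpha,z}\in\mathcal J$ with $0<\alpha<1$. All exponents in (3) are positive, so $D_{\alpha,z}$ is continuous on all pairs of density matrices. Moreover, $\mathcal H_{\alpha,z}(\psi,\phi_c)=|c|^{2z}$. By Theorem 4, $F(c)=1-|c|^{2z}$ belongs to $\mathcal P$. Analyticity at $0$ forces $z$ to be an integer, and the extension is $1-c^{2z}$. If $z\ge2$, choose a nonreal $c$ with $(2c)^{2z}=1$. Then

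$$\operatorname{Re}F(c)=1-2^{-2z}<1-(\operatorname{Re}c)^{2z},$$

contrary to (24). Hence $z=1$.

Let now $D_{\alpha,z}\in\mathcal J$ with $\alpha>1$. Here (5) is the known necessary condition for joint convexity (see [4], [33]), and we include the short argument. Formula (3) defines $\mathcal H=\mathcal H_{\alpha,z}$ for all positive definite $X,Y$. It is homogeneous of degree one and additive over direct sums. If $\operatorname{Tr}X,\operatorname{Tr}Y<1/4$, the equations

$$a+2b=1-\operatorname{Tr}X,\qquad2a+b=1-\operatorname{Tr}Y$$

have positive solutions which are affine in $(X,Y)$. The pair $(X\oplus a\oplus2b,\ Y\oplus2a\oplus b)$ is regular, and $\mathcal H$ takes on it the value $\mathcal H(X,Y)+2^{1-\alpha}a+2^\alpha b$. By Lemma 3 and homogeneity, $\mathcal H$ is jointly convex on all positive definite pairs.

Letting $Y^{-r}$ tend to $\xi\xi^*$ shows that $X\mapsto(\xi^*X^p\xi)^z$ is convex. Apply this to $X\oplus1$ and $\xi=(\varepsilon\zeta,1)$, subtract $1$, divide by $z\varepsilon^2$, and let $\varepsilon\downarrow0$. We find that $X\mapsto\zeta^*X^p\zeta$ is convex, so $t^p$ is operator convex. In the same way $t^{-r}$ is operator convex. The operator convex powers are those with exponents in $[-1,0]\cup[1,2]$, see [2]. Thus $1\le p\le2$ and $r\le1$, which is (5). □

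## VII. Divergences and Comparison of Models

By (2), an ordering of the statistical informations of two classical models orders all their $f$-divergences. For two pairs of normal states, possibly on different algebras, write $(\rho,\sigma)\succeq(\rho',\sigma')$ if

$$\mathcal I_{M,N}(\rho,\sigma)\ge\mathcal I_{M,N}(\rho',\sigma')\quad\text{for every matrix prior.}$$

*Theorem 6:* If $(\rho,\sigma)\succeq(\rho',\sigma')$, then $D(\rho,\sigma)\ge D(\rho',\sigma')$ for every standard $f$-divergence $D$ with operator convex $f$, and for every $D=D_{\alpha,z}$ satisfying (5). For any other $\alpha\ne0,1$ and $z>0$, there are regular pairs with

$$(\rho,\sigma)\succeq(\rho',\sigma')\quad\text{and}\quad D_{\alpha,z}(\rho,\sigma)<D_{\alpha,z}(\rho',\sigma').$$

*Proof:* The first assertion follows from Theorems 3 and 5.

If (5) fails, then $D_{\alpha,z}$ lies outside the closed convex cone $\mathcal J$. The continuous linear functionals for pointwise convergence are finite combinations of evaluations. By the Hahn–Banach theorem, there are finitely many regular pairs $(\rho_j,\sigma_j)$ and real numbers $w_j$ such that

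$$\sum_jw_j\mathcal I_{M,N}(\rho_j,\sigma_j)\ge0\ \text{ for all priors},\qquad\sum_jw_jD_{\alpha,z}(\rho_j,\sigma_j)<0 .$$

All these functions vanish on the pair $(1,1)$ of order one. Adding this pair with a suitable weight and rescaling, we may assume that the positive weights sum to $1$ and the negative weights to $-1$. Put

$$(\rho,\sigma)=\bigoplus_{w_j>0}w_j(\rho_j,\sigma_j),\qquad(\rho',\sigma')=\bigoplus_{w_j<0}|w_j|(\rho_j,\sigma_j).$$

On such direct sums, both $\mathcal I_{M,N}$ and $D_{\alpha,z}$ equal the weighted means of their values on the summands. The assertion follows. □

*Remark 3:* If a channel maps $(\rho,\sigma)$ to $(\rho',\sigma')$, then $(\rho,\sigma)\succeq(\rho',\sigma')$. So the first assertion contains the data processing theorem for channels and $\alpha>1$, due to Zhang [33] for matrices and to Hiai and Jenčová [11] for von Neumann algebras. The next example shows that its hypothesis is strictly weaker than the existence of a channel.

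*Example 2:* The integral $\mathcal H_{1/2,1/2}(\rho,\sigma)=\operatorname{Tr}|\rho^{1/2}\sigma^{1/2}|$ is the fidelity. By Theorem 6, there are regular pairs $(\rho,\sigma)\succeq(\rho',\sigma')$ of which the first has the larger fidelity. Channels do not decrease fidelity, so no channel maps the first pair to the second. Testing problems with scalar priors were known to be insufficient for comparing quantum models, see Jenčová [16]. They remain insufficient with arbitrary matrix priors.

Two questions are left open. The priors constructed here are positive for the standard and the sandwiched divergences, and we do not know for which other parameters in (5) positive priors suffice. Also, Theorem 4 gives only a necessary condition, and we have no intrinsic description of the whole class $\mathcal J$.

## References

[1] K. M. R. Audenaert and N. Datta, "α-z-Rényi relative entropies," *J. Math. Phys.*, vol. 56, 022202, 2015.

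[2] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.

[3] M. Sh. Birman, "On the spectrum of singular boundary-value problems," *Mat. Sb.*, vol. 55, pp. 125–174, 1961.

[4] E. A. Carlen, R. L. Frank, and E. H. Lieb, "Inequalities for quantum divergences and the Audenaert–Datta conjecture," *J. Phys. A*, vol. 51, 483001, 2018.

[5] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246, 2026.

[6] R. Correa da Silva, M. B. Fröb, G. Lechner, and L. Sangaletti, "Integral representations of f-divergences for general von Neumann algebras," arXiv:2607.05195, 2026.

[7] M. H. De Groot, "Uncertainty, information, and sequential experiments," *Ann. Math. Statist.*, vol. 33, pp. 404–419, 1962.

[8] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 1102, 2023.

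[9] F. Girardi, "Frenkel's formula without complex analysis," arXiv:2612.11682, 2026.

[10] F. Hiai, *Quantum f-Divergences in von Neumann Algebras*. Singapore: Springer, 2021.

[11] F. Hiai and A. Jenčová, "α-z-Rényi divergences in von Neumann algebras: Data processing inequality, reversibility, and monotonicity properties in α, z," *Commun. Math. Phys.*, vol. 405, 2024.

[12] F. Hiai and M. Mosonyi, "Different quantum f-divergences and the reversibility of quantum operations," *Rev. Math. Phys.*, vol. 29, 1750023, 2017.

[13] F. Hiai, M. Mosonyi, and M. Tomamichel, "Hockey stick f-divergences," arXiv:2607.08760, 2026.

[14] C. Hirche and M. Tomamichel, "Quantum Rényi and f-divergences from integral representations," *Commun. Math. Phys.*, vol. 405, 2024.

[15] V. Jakšić, Y. Ogata, C.-A. Pillet, and R. Seiringer, "Quantum hypothesis testing and non-equilibrium statistical mechanics," *Rev. Math. Phys.*, vol. 24, 1230002, 2012.

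[16] A. Jenčová, "Comparison of quantum binary experiments," *Rep. Math. Phys.*, vol. 70, pp. 237–249, 2012.

[17] M. Junge and J. Parcet, "Operator space embedding of Schatten p-classes into von Neumann algebra preduals," *Geom. Funct. Anal.*, vol. 18, pp. 522–551, 2008.

[18] S. Kato, "On α-z-Rényi divergence in the von Neumann algebra setting," *J. Math. Phys.*, vol. 65, 042202, 2024.

[19] H. Kosaki, "Relative entropy of states: A variational expression," *J. Operator Theory*, vol. 16, pp. 335–348, 1986.

[20] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, vol. 40, pp. 5702–5724, 1999.

[21] F. Liese and I. Vajda, "On divergences and informations in statistics and information theory," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4394–4412, 2006.

[22] P.-C. Liu, C. Hirche, and H.-C. Cheng, "Layer cake representations for quantum divergences," arXiv:2507.07065, 2025.

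[23] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, "On quantum Rényi entropies: A new generalization and some properties," *J. Math. Phys.*, vol. 54, 122203, 2013.

[24] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, pp. 1040–1057, 2009.

[25] F. Österreicher and I. Vajda, "Statistical information and discrimination," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 1036–1039, 1993.

[26] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, pp. 72–84, 1962.

[27] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, vol. 23, pp. 57–65, 1986.

[28] W. Pusz and S. L. Woronowicz, "Functional calculus for sesquilinear forms and the purification map," *Rep. Math. Phys.*, vol. 8, pp. 159–170, 1975.

[29] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

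[30] M. Terp, *$L^p$ Spaces Associated With von Neumann Algebras*. Notes, Univ. Copenhagen, 1981.

[31] M. M. Wilde, A. Winter, and D. Yang, "Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy," *Commun. Math. Phys.*, vol. 331, pp. 593–622, 2014.

[32] G. Yoeli and G. Gour, "A half-page proof of Frenkel's integral formula," arXiv:2612.06196, 2026.

[33] H. Zhang, "From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture," *Adv. Math.*, vol. 365, 107053, 2020.
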